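\documentclass[a4paper,12pt,oneside,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\PB}{\mathbf{P}}
\newcommand{\EB}{\mathbf{E}}
\newcommand{\I}{\mathbf{1}}
\newcommand{\tm}{t_{\mathrm{meet}}^{\pi}}
\newcommand{\taum}{\tau_{\mathrm{meet}}}

\begin{document}

\title[Meeting times via common neighbours]{Meeting times on dense
Erd\H{o}s--R\'enyi graphs via common neighbours}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Van Belle and Klimovsky proved, with a non-asymptotic tail bound, that two
independent stationary random walks on the Erd\H{o}s--R\'enyi graph with edge
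probability $cn^{\beta-1}\wedge 1$, $\beta>1/2$, have expected meeting time
$(1+o(1))n$ with high probability. We give a one-page proof whose only external
input is Chernoff's bound. From any two distinct vertices, the walks meet at the
next step with probability $(1+o(1))/n$, so the meeting time lies between two
geometric random variables. This gives explicit constants and removes one of the
three terms of the tail bound. Separately, we give a short proof of the same
authors' later estimate for the expected meeting time of finite Markov chains
whose overlap parameter is small compared with the squared singular gap.
\end{abstract}

\maketitle

\section{Introduction}

Let $P$ be a transition matrix on $[n]=\{1,\dots,n\}$, $n\ge2$, with invariant
distribution $\pi$. The main example is the simple random walk on a connected
graph. Run two independent copies $(X_t)_{t\ge0}$ and $(Y_t)_{t\ge0}$ of the
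chain in discrete time, from $X_0=i$ and $Y_0=j$. Their \emph{meeting time} is
\begin{equation}
  \taum(i,j):=\inf\{t\ge0: X_t=Y_t\},\qquad \inf\emptyset:=\infty .
\end{equation}
Averaging over the starting points gives the \emph{expected meeting time from
stationarity}
\begin{equation}\label{eq:tmeet}
  \tm:=\sum_{i,j\in[n]}\pi_i\pi_j\,\EB[\taum(i,j)].
\end{equation}
We write $\PB$ and $\EB$ for probability and expectation over the two chains,
and $\|\pi\|^2:=\sum_i\pi_i^2$.

The main theorem of van Belle and Klimovsky \cite[Theorem~1.3]{BK24} says that
$\tm/n$ concentrates at $1$ on sufficiently dense Erd\H{o}s--R\'enyi graphs. We
show that it follows from looking at a single step of the two walks.

\subsection*{Outline of the article}
The results are stated in Sections~\ref{sec:one-step}--\ref{sec:general} and
compared with earlier work in Section~\ref{sec:related}.
Sections~\ref{sec:geometric} and~\ref{sec:dense} contain the entire proof of the
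main theorem. Section~\ref{sec:kac} is an independent supplement on more general
chains, and Section~\ref{sec:discussion} discusses the scope of the arguments.

\subsection{Meeting time bounds via one-step probabilities}
\label{sec:one-step}

Two chains located at $i$ and $j$ jump to the same state with probability
\begin{equation}
  q_{ij}:=\sum_{k\in[n]}P_{ik}P_{jk}.
\end{equation}
Put $q_{\min}:=\min_{i\ne j}q_{ij}$ and $q_{\max}:=\max_{i\ne j}q_{ij}$.

\begin{proposition}[Geometric comparison]\label{prop:geometric}
If $q_{\min}>0$, then
\begin{equation}\label{eq:sandwich}
  \frac{1-\|\pi\|^2}{q_{\max}}\le\tm\le\frac{1-\|\pi\|^2}{q_{\min}}.
\end{equation}
\end{proposition}

\subsection{Meeting times on dense Erd\H{o}s--R\'enyi random graphs}
\label{sec:ER}

Let $\mathcal G(n,p)$ be the random graph on $[n]$ that contains each of the
$\binom n2$ possible edges independently with probability $p$, and let $\PP$ be
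its law. On disconnected graphs we set $\tm:=\infty$, so that they count as
failures in the following bound.

\begin{theorem}[Meeting time on dense Erd\H{o}s--R\'enyi graphs]
\label{thm:main}
Let $\epsilon\in(0,1]$, $n\ge5/\epsilon$ and $p\in(0,1]$. Put $d:=np$ and
$\nu:=\epsilon/7$. For the simple random walk on $\mathcal G(n,p)$,
\begin{equation}\label{eq:main}
  \PP\left(\Big|\frac1n\tm-1\Big|>\epsilon\right)
  \le 2n\exp\left(-\frac{\nu^2d}{3}\right)
  +2\binom n2\exp\left(-\frac{\nu^2d^2}{3n}\right).
\end{equation}
For fixed $\epsilon$, the right-hand side tends to zero if
$np^2/\log n\to\infty$. This includes $p=cn^{\beta-1}\wedge1$ for all fixed
$c>0$ and $\beta>1/2$.
\end{theorem}

\begin{remark}
Theorem~1.3 of \cite{BK24} concerns $p=cn^{\beta-1}\wedge1$ with $\beta>1/2$. It
asserts that for every $\epsilon>0$ there are $N$ and $\nu_1,\nu_2,\theta>0$ such
that \eqref{eq:main} holds for $n\ge N$, with $\nu_1$ and $\nu_2$ in the two
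exponents and with an additional term $e^{-\theta(\log n)^2}$ on the right.
Theorem~\ref{thm:main} gives this with $N=\lceil5/\epsilon\rceil$,
$\nu_1=\nu_2=\epsilon/7$ and any $\theta$. For $\epsilon>1$, use the constants
for $\epsilon=1$.
\end{remark}

\subsection{A supplement on chains with a singular gap}
\label{sec:general}

The revised version \cite{BKrev} of \cite{BK24} is built around an estimate for
general chains. That estimate also has a short proof, which we include although
Theorem~\ref{thm:main} does not need it.

Assume that $\pi_i>0$ for all $i$. Following \cite{BKrev}, let the
\emph{singular gap} $\sigma$ be the second smallest singular value, counted with
multiplicity, of $I-P\otimes P$ on $\ell^2(\pi\otimes\pi)$. Define the
\emph{overlap} $\hat M$ and the ratio $\delta$ by
\begin{equation}
  S_{k\ell}:=\frac{1}{\pi_k\pi_\ell}\Big(\sum_i\pi_iP_{ik}P_{i\ell}\Big)^2,
  \qquad \hat M:=\max_k\sum_\ell S_{k\ell},
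  \qquad \delta:=\frac{\sqrt{\hat M}}{\sigma},
\end{equation}
where $\delta:=\infty$ if $\sigma=0$.

\begin{proposition}[Meeting time under a singular gap]\label{prop:general}
If $\pi$ has positive entries and $\delta\le1$, then the two chains meet almost
surely from every pair of states, and
\begin{equation}\label{eq:general}
  \big|\,\|\pi\|^2(1+\tm)-1\big|\le\delta,
  \qquad
  \big|\,\|\pi\|^2\,\tm-1\big|\le3\delta .
\end{equation}
\end{proposition}

This contains \cite[Theorem~1.1]{BKrev}, which gives the second inequality with
$17\delta$ under the assumption $\delta\le1/14$.

\subsection{Related literature}
\label{sec:related}

We know of three earlier proofs that $\tm=(1+o(1))n$ on dense
Erd\H{o}s--R\'enyi graphs, all by van Belle and Klimovsky. Each analyses an
$n^2\times n^2$ matrix describing the pair of walks killed on the diagonal. The
proof in \cite{BK24} combines a singular value decomposition, a rank-one
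approximation, Stewart's perturbation theorem for invariant subspaces, and an
eigenvalue estimate of Erd\H{o}s, Knowles, Yau and Yin. The revision \cite{BKrev}
carries out the perturbation analysis in $\ell^2(\pi\otimes\pi)$. The paper
\cite{BK26} uses a resolvent identity, the Sherman--Morrison formula and a bound
on the norm of the centred adjacency matrix. The last two papers prove more than
Theorem~\ref{thm:main}: they reach $np\gg\log n$, and \cite{BK26} obtains a
central limit theorem when also $\limsup p<1$. Bounds up to constant factors are
given in \cite{KMS} for general graphs, and in \cite{KPT26} for continuous-time
walks on the largest component of sparse Erd\H{o}s--R\'enyi graphs.

Our ingredients are not new. Geometric bounds on the meeting time of independent
chains go back to Doeblin's coupling argument \cite{Doe38}, and
Proposition~\ref{prop:geometric} should be regarded as folklore. For hitting
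times on $\mathcal G(n,p)$ with $p$ fixed, Ottolini and Steinerberger use
geometric domination to get an upper bound of order $n$
\cite[proof of Lemma~2]{OS23}. The numbers $q_{ij}$ appear in the first-step
recursion that \cite[Section~2]{BK24} takes from \cite{GPB18}. Our event in
Section~\ref{sec:dense} and the estimate of its probability are, up to centring,
those of \cite[Lemma~4.1]{BK24}, where they prepare the bounds on the
perturbation. Our contribution is the observation that on this event the two
sides of \eqref{eq:sandwich} already agree to leading order. All the matrix
analysis, and every spectral estimate for the random graph, can therefore be
omitted. We are not aware of an earlier proof along these lines.

The proof of Proposition~\ref{prop:general} starts from Kac's return time formula
\cite{Kac47}, which also occurs as \cite[(3.11)]{BKrev}. The idea of combining
this formula with the near constancy of expected hitting times is used for a
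single target vertex in \cite{OS23}; see also \cite{GJS24}. The singular gap is
Chatterjee's notion of spectral gap \cite{Cha23}, and the row sum estimate
\eqref{eq:overlap} is a weighted form of the one in \cite[Lemma~4.3]{BK24}.

\section{Meeting times: Comparison with geometric random variables}
\label{sec:geometric}

\begin{proof}[Proof of Proposition~\ref{prop:geometric}]
Fix $i\ne j$ and write $\tau=\taum(i,j)$. By the Markov property,
\[
  \PB(\tau>t+1)=\EB\big[\I\{\tau>t\}\,(1-q_{X_tY_t})\big].
\]
On $\{\tau>t\}$ we have $X_t\ne Y_t$, and hence
$q_{\min}\le q_{X_tY_t}\le q_{\max}$. Since $\PB(\tau>0)=1$, induction gives
\begin{equation}\label{eq:tails}
  (1-q_{\max})^t\le\PB(\tau>t)\le(1-q_{\min})^t,\qquad t=0,1,2,\dots
\end{equation}
Summing over $t$ yields $1/q_{\max}\le\EB[\tau]\le1/q_{\min}$. In
\eqref{eq:tmeet}, the pairs $i=j$ contribute zero and the other pairs have total
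weight $1-\|\pi\|^2$. This proves \eqref{eq:sandwich}.
\end{proof}

\section{Application to dense random graphs}
\label{sec:dense}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta:=\epsilon/5$, so that $1/n\le\eta\le1/5$. Let $d_i$ be the degree of
$i$. For $i\ne j$, let $c_{ij}$ be the number of common neighbours of $i$ and
$j$. Then $d_i\sim\mathrm{Bin}(n-1,p)$. Also $c_{ij}\sim\mathrm{Bin}(n-2,p^2)$,
because the pairs of edges $\{ik,jk\}$, $k\notin\{i,j\}$, are disjoint. Let $F$
be the event that
\[
  \Big|\frac{d_i}{(n-1)p}-1\Big|\le\eta
  \quad\text{and}\quad
  \Big|\frac{c_{ij}}{(n-2)p^2}-1\Big|\le\eta
  \qquad\text{for all } i\ne j .
\]
Chernoff's bound (Theorem~\ref{thm:chernoff}) and a union bound give
\[
  \PP(F^c)\le 2n\exp\left(-\frac{\eta^2(n-1)p}{3}\right)
  +2\binom n2\exp\left(-\frac{\eta^2(n-2)p^2}{3}\right).
\]
Since $n\ge5$, we have $\eta^2(n-2)\ge3\epsilon^2n/125\ge\nu^2n$. So $\PP(F^c)$
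is at most the right-hand side of \eqref{eq:main}, and it suffices to show that
$|\tm-n|\le\epsilon n$ on $F$.

On $F$, any two vertices have a common neighbour. Thus the graph is connected,
$\pi_i=d_i/\sum_kd_k$, and
\[
  \|\pi\|^2\le\max_i\pi_i\le\frac{1+\eta}{(1-\eta)n}\le2\eta .
\]
Walks at $i\ne j$ have $d_id_j$ equally likely pairs of moves, of which exactly
$c_{ij}$ bring them together. Hence $q_{ij}=c_{ij}/(d_id_j)>0$, and
\[
  \frac{(1-\eta)^2}{1+\eta}\cdot\frac{(n-1)^2}{n-2}
  \le\frac1{q_{ij}}\le
  \frac{(1+\eta)^2}{1-\eta}\cdot\frac{(n-1)^2}{n-2}.
\]
Here $(n-1)^2/(n-2)=n+1/(n-2)$. As $1/n\le\eta\le1/5$, the left-hand side is at
least $(1-3\eta)n$, and the right-hand side is at most
$(1+4\eta)(n+\frac13)\le(1+5\eta)n$. Proposition~\ref{prop:geometric} now gives
\[
  (1-\epsilon)n\le(1-2\eta)(1-3\eta)n\le\tm\le(1+5\eta)n=(1+\epsilon)n,
\]
which proves \eqref{eq:main}. Finally, the right-hand side of \eqref{eq:main} is
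at most $2n^2\exp(-\nu^2np^2/3)$, and this tends to zero if
$np^2/\log n\to\infty$.
\end{proof}

\section{Chains with a singular gap}
\label{sec:kac}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
Write $K:=P\otimes P$ and $\mu:=\pi\otimes\pi$, so that $\mu K=\mu$. For
$f\colon[n]^2\to\mathbb R$, let $\mu(f)$ be its mean and
$\|f\|_\mu:=\mu(f^2)^{1/2}$. Let $D$ be the diagonal of $[n]^2$ and
$m:=\mu(D)=\|\pi\|^2$.

We first record what $\sigma$ and $\hat M$ control. Since $I-K$ annihilates
constants, the definition of $\sigma$ gives
\begin{equation}\label{eq:gap}
  \sigma\|f-\mu(f)\|_\mu\le\|(I-K)f\|_\mu\qquad\text{for all } f .
\end{equation}
If $f$ vanishes off $D$, put $x_k:=\pi_kf(k,k)$. Then
$Kf(i,j)=\sum_kP_{ik}P_{jk}f(k,k)$. Expanding the square and using that $S$ is
symmetric with non-negative entries, we get
\begin{equation}\label{eq:overlap}
  \|Kf\|_\mu^2=\sum_{k,\ell}S_{k\ell}x_kx_\ell
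  \le\sum_{k,\ell}S_{k\ell}\frac{x_k^2+x_\ell^2}{2}
  \le\hat M\|f\|_\mu^2 .
\end{equation}

The chain $K$ is irreducible. Indeed, if $C\subseteq[n]^2$ is closed, then
$K\I_C\ge\I_C$. Both sides have the same mean and $\mu$ is positive, so they are
equal. Since $\sigma>0$, \eqref{eq:gap} forces $\I_C$ to be constant. In
particular the chains meet almost surely, and
\[
  H(i,j):=\EB\big[\inf\{t\ge1:X_t=Y_t\}\,\big|\,X_0=i,\ Y_0=j\big]<\infty .
\]
Put $g:=H\I_D$ and $T:=\mu(H)$. Then $(H-g)(i,j)=\EB[\taum(i,j)]$, so
conditioning on the first step gives $H=1+K(H-g)$. Taking means gives $T=1+\tm$
and Kac's formula $\mu(g)=1$.

We have $(I-K)H=1-Kg$ and $\mu(Kg)=1$. By \eqref{eq:gap} and \eqref{eq:overlap},
\[
  \|H-T\|_\mu^2\le\frac{\|1-Kg\|_\mu^2}{\sigma^2}
  =\frac{\|Kg\|_\mu^2-1}{\sigma^2}\le\delta^2\|g\|_\mu^2 .
\]
Keeping only the contribution of $D$ to the left-hand side, we obtain
\[
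  \|g\|_\mu^2-2T+mT^2\le\delta^2\|g\|_\mu^2 .
\]
Multiply by $m$ and rearrange. Since $\delta\le1$, and
$m\|g\|_\mu^2\ge\mu(g)^2=1$ by the Cauchy--Schwarz inequality, this gives
\[
  (mT-1)^2\le1-(1-\delta^2)\,m\|g\|_\mu^2\le\delta^2 ,
\]
which is the first inequality in \eqref{eq:general}.

By Jensen's inequality $K$ is a contraction of $\ell^2(\mu)$, so $\sigma\le2$.
Applying \eqref{eq:overlap} to $\I_D$ gives
$m=\mu(K\I_D)\le\|K\I_D\|_\mu\le\sqrt{\hat M}\le2\delta$. Therefore
$|m\,\tm-1|\le\delta+m\le3\delta$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} uses the randomness of the graph only to
bound $\PP(F^c)$. Consider any sequence of graphs on $[n]$ and numbers
$d=d(n)>0$ such that $d_i=(1+o(1))d$ and $c_{ij}=(1+o(1))d^2/n$, uniformly in
$i\ne j$. Then $nq_{ij}\to1$ uniformly and $\|\pi\|^2\to0$, so $\tm/n\to1$ by
Proposition~\ref{prop:geometric}. This proves the informal
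\cite[Theorem~5.1]{BK24}, with its second hypothesis read for distinct vertices,
and shows that its third, spectral, hypothesis can be dropped. For such graphs,
\eqref{eq:tails} also gives $\PB(\taum(i,j)>sn)\to e^{-s}$ for every $s\ge0$,
uniformly over distinct starting vertices.

The geometric comparison gives no upper bound once two vertices have no common
neighbour, and Theorem~\ref{thm:main} says nothing useful for $\beta\le1/2$.
Proposition~\ref{prop:general} does not need $q_{\min}>0$, but it needs a lower
bound on the singular gap. The condition $\delta\to0$ is verified in
\cite{BKrev} for $\mathcal G(n,p)$ with $np\gg\log n$ and for several other
models. We have not reproved those verifications.

\renewcommand{\refname}{Literature}
\appendix
\section{Chernoff's bound}

\begin{theorem}[{\cite[Corollary~2.3]{JLR00}}]\label{thm:chernoff}
If $Z$ is a binomial random variable with mean $\lambda$ and $0<\eta\le1$, then
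\[
  \PP\big(|Z-\lambda|\ge\eta\lambda\big)\le2\exp\big(-\eta^2\lambda/3\big).
\]
\end{theorem}

\end{document}
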